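# A Short Analysis of Optimally Data Efficient Isomorphism Inference

Claude

*Autonomous unpublished manuscript*

A short proof is given of Flanagan's results on learning a bijection between two $n$-element sets from subsets and their images. His algorithm is optimally data efficient, needs $\lceil\log_2 n\rceil$ samples at best, and needs at most $\lceil\log_2\binom n2\rceil+2$ on average. A symmetry argument with one extra element supplies the lower bound $\log_2\binom{n+1}2$ for the average, which is thereby placed within one sample of $2\log_2 n$ for every $n$. The distribution of the learning time is neither computed nor estimated.

## 1. INTRODUCTION

An inference algorithm can be judged by the amount of data it reads. Flanagan (1986) studied this measure when the unknown object is a bijection and each datum is a set together with its image. His main result has three parts: algorithm LEARN never reads more data than necessary, its minimum requirement is $\lceil\log_2 n\rceil$, and its average requirement is about $2\log_2 n$. All three are proved here from the definitions.

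A cable of $n$ unlabelled wires shows the idea. In each test, some wires are energized at one end and the live wires are noted at the other. Two wires can be confused until a test energizes exactly one of them, so the wiring is known when the last pair has been told apart. In random testing, each pair is simply waiting for a fair coin to fall heads, and this bounds the average from above. Every pair is equally likely to be the last, and this bounds it from below.

Several ingredients come from earlier work. The notion of data efficiency goes back to Gold (1967), and the exchange of two images in Theorem 1 is Flanagan's. Families of sets that tell all pairs apart are the separating systems of Rényi (1961), who also treated random families. Their minimum size and its binary construction are standard. The learning time for random samples is the height of a random binary trie, whose mean was analyzed by Flajolet (1983) and Devroye (1984). Szpankowski (1991) treated this height as a maximum over pairs, and the truncation of a maximum used in Theorem 3 is the device of Lai and Robbins (1976).

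The step that appears to be new is the proof of Theorem 4, which gets the lower bound on the mean directly from symmetry. It is related to the backwards analysis of closest-pair algorithms (Golin *et al.*, 1995), which uses the fact that the last point inserted is unlikely to belong to the closest pair.

## 2. DEFINITIONS AND THE INFERENCE MODEL

An *isomorphism* is a bijection $F$ from $D=\{1,\dots,n\}$ onto a known set $R$. We take $n\ge2$, since no data are needed when $n=1$. A *sample* is a pair $(X,F(X))$ with $X\subseteq D$.

An *inference algorithm* reads samples $(X_1,Y_1),(X_2,Y_2),\dots$ in order, and may stop only when those it has read determine $F$. It is *optimally data efficient* if, for every $F$ and every sequence of samples, no inference algorithm stops earlier.

A set *separates* two elements if it contains exactly one of them. For $x\ne y$, let $t(x,y)$ be the least $j$ such that $X_j$ separates $x$ and $y$, or $\infty$ if there is none. Put

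$$T=\max_{1\le x<y\le n}t(x,y).$$

We write $a^+$ for $\max(a,0)$.

## 3. OVERVIEW OF THE ALGORITHM

Figure 1 shows Flanagan's algorithm with its indices suppressed. It keeps a list of entries $(P,Q)$. The sets $P$, called *blocks*, form a partition of $D$.

```
1. Start with the single entry (D, R).
2. While there are fewer than n entries:
3.     Read a sample (X, Y).
4.     For each entry (P, Q) with P ∩ X and P − X both nonempty:
5.         Replace it by (P ∩ X, Q ∩ Y) and (P − X, Q − Y).
6. Output the entries.
```

FIG. 1. Algorithm LEARN.

There are at most $n$ entries. With sets stored as bit vectors, the algorithm therefore uses $O(n^2)$ space and $O(n^2)$ time per sample. By Theorems 2 and 3 below, its total time is $O(n^2\log n)$ both on a minimum sequence and on average.

## 4. DATA EFFICIENCY

**Theorem 1.** *Algorithm LEARN reads exactly $T$ samples, and outputs $F$ if $T$ is finite. No inference algorithm reads fewer. Thus LEARN is optimally data efficient.*

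*Proof.* By lines 4–5, elements $x$ and $y$ share a block until sample $t(x,y)$ parts them. So the blocks first become all singletons at sample $T$. A bijection preserves intersections and differences, so every entry satisfies $Q=F(P)$, and the output is $F$.

If $r<T$, some pair has $t(x,y)>r$. Exchanging the values $F(x)$ and $F(y)$ changes $F$ but none of the first $r$ samples, so these samples do not determine $F$. ∎

## 5. THE MINIMUM NUMBER OF SAMPLES

**Theorem 2.** *For every $F$, the least number of samples from which $F$ can be learned is $\lceil\log_2 n\rceil$. One sequence of sets $X_j$ attains this number for all $F$.*

*Proof.* By Theorem 1 we must minimize $T$. A sample at most doubles the number of blocks, so $2^T\ge n$. Conversely, let $X_j$ consist of those $x$ for which the $j$th binary digit of $x-1$, counted from the right, is 1. Any two of $0,\dots,n-1$ differ in one of their last $\lceil\log_2 n\rceil$ digits, so $T\le\lceil\log_2 n\rceil$. ∎

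## 6. THE AVERAGE NUMBER OF SAMPLES

Now let the samples be independent and uniform. Equivalently, a separate fair coin decides whether $x\in X_j$ for each $x$ and $j$. By Theorem 1, the average number of samples read is $L_n=\mathbf E\,T$.

**Theorem 3.**

$$\lceil\log_2 n\rceil\le L_n\le\left\lceil\log_2\binom n2\right\rceil+2 .$$

*Proof.* The left inequality follows from Theorem 2. For any integer $m\ge0$,

$$T\le m+\sum_{x<y}\bigl(t(x,y)-m\bigr)^+,$$

since the sum includes a pair with $t(x,y)=T$. Each sample separates a given pair with probability $1/2$. So the pair outlasts $m$ samples with probability $2^{-m}$, and then waits two more samples on average. Hence

$$L_n\le m+2\binom n2 2^{-m}.\tag{1}$$

Take $m=\lceil\log_2\binom n2\rceil$. ∎

This is the bound reached in Flanagan's proof of his Theorem 3. The floor in the displayed statement of that theorem must be read as a ceiling. Indeed, for $n=3$ the first split takes $4/3$ samples on average and leaves one pair, so $L_3=4/3+2>\lfloor\log_2 3\rfloor+2$.

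The bounds of Theorem 3 differ by a factor of about two, so they do not yet show that $L_n$ is close to $2\log_2 n$. Flanagan supports that conclusion with a table of values. The next theorem proves it.

**Theorem 4.**

$$L_n\ge\log_2\binom{n+1}2 .$$

*Proof.* Adjoin an element $0$ with fair coins of its own, and define $t$ on all pairs from $\{0,1,\dots,n\}$. Let $T$ still refer to $1,\dots,n$ only. It is almost surely finite by Theorem 3. Let $A$ be the event that the first $T$ coins of $0$ agree with those of $1$. Given all the old coins, $A$ has probability $2^{-T}$.

If $A$ occurs, then $t(0,1)>T$, while $t(0,y)=t(1,y)\le T$ for all $y\ge2$. Thus $\{0,1\}$ is separated strictly later than every other pair. At most one of the $\binom{n+1}2$ pairs can have this property, and by symmetry all are equally likely to have it. Since $s\mapsto2^{-s}$ is convex,

$$2^{-L_n}\le\mathbf E\,2^{-T}=\Pr(A)\le\binom{n+1}2^{-1}.\qquad∎$$

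**Corollary.** $|L_n-2\log_2 n|<1$.

*Proof.* In (1), take $m=\lceil\log_2\binom n2\rceil=\log_2\binom n2+\theta$, where $0\le\theta<1$. This gives $L_n\le\log_2\binom n2+\theta+2^{1-\theta}$. The convex function $\theta+2^{1-\theta}$ equals 2 at both ends of $[0,1]$, so it is at most 2 between them. Together with Theorem 4, this yields

$$2\log_2 n-1<\log_2\binom{n+1}2\le L_n\le\log_2\binom n2+2<2\log_2 n+1.\qquad∎$$

## 7. CONCLUSIONS

The whole analysis follows from the time at which the last pair is separated. Compared with Flanagan's proof, optimality needs no lemma that past samples can be rebuilt from the blocks. The average needs no count of binary matrices, no telescoping of a product, and no splitting of an infinite series.

Compared with the work on separating systems and tries, Theorems 2 and 3 are known devices in a short form, and no new idea is claimed for them. The further saving is in showing that the average really is about $2\log_2 n$. The earlier proofs known to us first estimate $\Pr(T\le k)$, from the product $\prod_{j<n}(1-j2^{-k})$, a Poisson model, or a second-moment inequality, and then recover the mean from that estimate. Theorem 4 replaces both stages by the observation that at most one pair can be strictly last. Analytic methods give finer asymptotics, but symmetry and a waiting time suffice to locate the average within one sample for every $n$.
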